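\documentclass[10pt]{article}

\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}(Q\,\|\,P)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Rhat}{\hat{R}_{\tau}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{A Short Proof of the Risk Bound for\\ Bayesian Counterfactual Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of London and Sandler's PAC-Bayesian risk bound for the truncated inverse propensity score estimator, with its original constants. The proof applies Markov's and Jensen's inequalities to a product with mean one, bounds one integral, and rounds one parameter. It uses neither a PAC-Bayesian theorem nor the binary relative entropy on which earlier proofs rest. A few more lines show that the same bound holds for all truncation levels simultaneously, which removes the penalty that London and Sandler pay for choosing the level from the data.
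\end{abstract}

\section{Introduction}
\label{sec:intro}

A deployed recommender leaves a record of what it showed and how its users responded. One would like to train the next recommender on this record, and to know how well it will perform before releasing it. The record, however, says nothing about actions that were not taken, and it over-represents those that the old system favored. Weighting each reward by its \emph{inverse propensity score} (IPS) corrects the imbalance \citep{horvitz52}, and truncating the weights keeps the variance under control \citep{strehl10}.

Learning by minimizing an upper bound built on such an estimate is called \emph{counterfactual risk minimization} \citep{swaminathan15}. \citet{london19} proved a bound of this kind for policies defined by a posterior distribution over hypotheses. It is the main theorem of their paper, from which their other risk bounds and their learning objectives are derived. Their proof is a reduction to a PAC-Bayesian theorem of \citet{mcallester03}, and nearly all of the work lies in that theorem.

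In this note, we prove the bound from first principles. The idea is to work with inequalities that are linear in the empirical risk, so that they can be averaged over the posterior and never need to be inverted. They are indexed by a number $s>0$. The best value of $s$ would give the desired bound with half of its last term to spare, but this value depends on the data. We therefore fix $n$ equally spaced candidates in advance, where $n$ is the sample size. Allowing $n$ candidates produces the $\ln n$ in the bound, and rounding up to a candidate costs at most the spare half.

The random quantity that we control does not involve truncation. As a result, changing the spacing of the candidates makes the bound hold for every truncation level at once, with no loss. We end by carrying this improvement over to mixed logit policies.

\section{Preliminaries}
\label{sec:prelims}

The setting is that of \citep{london19}. There is a set of contexts, $\mathcal{X}$, a finite set of actions, $\mathcal{A}$, and a distribution, $\mathbb{D}$, on pairs consisting of a context, $x$, and a reward function, $\rho:\mathcal{X}\times\mathcal{A}\to[0,1]$. A \emph{policy}, $\pi$, plays action $a$ in context $x$ with probability $\pi(a\mid x)$. Its \emph{risk} is
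\[
R(\pi) := 1-\E_{(x,\rho)\sim\mathbb{D}}\,\E_{a\sim\pi(\cdot\mid x)}[\rho(x,a)] .
\]
The data, $S=(x_i,a_i,p_i,r_i)_{i=1}^n$, come from $n$ independent rounds of a \emph{logging policy}, $\pi_0$, that gives every action positive probability. In round $i$, we draw $(x_i,\rho_i)\sim\mathbb{D}$ and $a_i\sim\pi_0(\cdot\mid x_i)$, and record $p_i:=\pi_0(a_i\mid x_i)$ and $r_i:=\rho_i(x_i,a_i)$. For $\tau\in(0,1)$, the \emph{truncated IPS estimator} is
\[
\Rhat(\pi,S) := 1-\frac1n\sum_{i=1}^n r_i\,\frac{\pi(a_i\mid x_i)}{\max\{p_i,\tau\}} .
\]

Let $\cH$ be a space of \emph{hypotheses}, $h:\mathcal{X}\to\mathcal{A}$, with $(h,x)\mapsto h(x)$ measurable. A distribution, $Q$, on $\cH$ defines the policy $\pi_Q(a\mid x):=\Pr_{h\sim Q}\{h(x)=a\}$. A \emph{prior}, $P$, is a distribution on $\cH$ that does not depend on $S$, whereas a \emph{posterior}, $Q$, may. Their divergence is $\KL:=\E_Q[\ln(dQ/dP)]$, or $+\infty$ if the density does not exist.

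\subsection{Earlier Proofs}
\label{sec:earlier}

The established route to the bound passes through the relative entropy between Bernoulli distributions, $\kl(u\,\|\,w)$. Written out in full, it has six steps:
\begin{enumerate}
\itemsep 0pt
\item Rescale the estimator to a loss in $[0,1]$, and check the sign of its bias.
\item Bound an exponential moment of the $\kl$ between the empirical and expected losses. \citet{mcallester03} does so by integrating a Chernoff tail bound. \citet{maurer04} reduces to Bernoulli variables and estimates a binomial sum.
\item Apply Markov's inequality, and change measure from $P$ to $Q$.
\item Move the posterior average inside $\kl$, using its joint convexity.
\item Prove the refined Pinsker inequality, $\kl(u\,\|\,w)\ge (w-u)^2/(2w)$ for $u<w$.
\item Solve the resulting quadratic inequality for the risk.
\end{enumerate}
The shortest version that we know uses Maurer's reduction and bounds each of the $n+1$ terms of his sum by one. This avoids Stirling's formula, but all six steps remain. \citet{jang23} instead derive the $\kl$ bound from the regret of a betting algorithm. \citet{rodriguez24} start from the $\kl$ bound and replace the last two steps by an optimization over linear bounds, which improves the constants.

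Our proof retains step 3. The other five are replaced by the integral in Equation~\eqref{eq:integral} and a rounding.

Several of its ingredients are borrowed. The change of measure is due to \citet{donsker75}. For a single value of $s$, Lemma~\ref{lem:product} below is essentially the PAC-Bayesian bound for \emph{logarithmic smoothing} of \citet{sakhi24}, who trace it to Alquier's 2006 thesis. Products of this type also appear as a gambler's wealth in \citep{karampatziakis21,jang23}. Equation~\eqref{eq:linear} has the form of a relaxed Catoni bound \citep{catoni07}, and its optimization over real $s$ corresponds to the one in \citep{rodriguez24}. Union bounds over a grid of parameters are standard \citep{catoni07,mcallester13,alquier21}. What we have not seen elsewhere is the choice of a grid whose rounding error fits within McAllester's constants, which makes the $\kl$ bound unnecessary, and the uniformity in $\tau$ at no cost.

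\section{PAC-Bayesian Analysis}
\label{sec:analysis}

For a hypothesis, $h$, define its expected reward and two estimates of it:
\begin{gather*}
v(h):=\E_{(x,\rho)\sim\mathbb{D}}[\rho(x,h(x))]\in[0,1],\\
Y_i(h):=\frac{r_i\,\ind\{h(x_i)=a_i\}}{p_i},
\qquad
Y_i^\tau(h):=\frac{r_i\,\ind\{h(x_i)=a_i\}}{\max\{p_i,\tau\}} .
\end{gather*}
Averaging over $a_i$ cancels the propensity, so the independent variables $Y_1(h),\dots,Y_n(h)$ have mean $v(h)$. The definitions also give $0\le Y_i^\tau(h)\le\min\{Y_i(h),1/\tau\}$ and
\begin{equation}
R(\pi_Q)=1-\E_Q[v],
\qquad
\Rhat(\pi_Q,S)=1-\frac1n\sum_{i=1}^n\E_Q[Y_i^\tau] .
\label{eq:averages}
\end{equation}

\subsection{Risk Bounds}
\label{sec:bounds}

The randomness of the data enters the analysis only through the products
\[
M_s(h):=\prod_{i=1}^n\frac{s+Y_i(h)}{s+v(h)},\qquad s>0 .
\]
For a given sample, $\ln M_s$ is a bounded function of $h$, so its posterior averages exist.

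\begin{lemma}
\label{lem:product}
Fix a prior, $P$, a nonempty finite set, $G\subset(0,\infty)$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $s\in G$ and every posterior, $Q$, satisfy
\[
\E_Q[\ln M_s]\le\KL+\ln\frac{|G|}{\delta} .
\]
\end{lemma}
\begin{proof}
The factors of $M_s(h)$ are independent with mean one, so $\sum_{s\in G}\E_P[M_s]$ has mean $|G|$. By Markov's inequality, this sum is at most $|G|/\delta$ with probability at least $1-\delta$. On that event, take any $Q$ with finite divergence, and let $q:=dQ/dP$. By Jensen's inequality,
\[
\E_Q[\ln M_s]-\KL=\E_Q\Big[\ln\frac{M_s}{q}\Big]
\le\ln\E_Q\Big[\frac{M_s}{q}\Big]\le\ln\E_P[M_s]\le\ln\frac{|G|}{\delta} .\qedhere
\]
\end{proof}

We can now prove the main theorem. When $n=1$, its right-hand side is read as $+\infty$.

\begin{theorem}[{\citealp[Theorem 1]{london19}}]
\label{th:main}
Fix $n\ge1$, $\delta\in(0,1)$, $\tau\in(0,1)$ and a prior, $P$. With probability at least $1-\delta$ over $S$, every posterior, $Q$, satisfies
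\begin{equation}
\begin{aligned}
R(\pi_Q)\le\Rhat(\pi_Q,S)
&+\sqrt{\frac{2\big(\Rhat(\pi_Q,S)-1+\frac1\tau\big)\big(\KL+\ln\frac n\delta\big)}{\tau(n-1)}}\\
&+\frac{2\big(\KL+\ln\frac n\delta\big)}{\tau(n-1)} .
\end{aligned}
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Let $b:=1/\tau$, and work on the event of Lemma~\ref{lem:product} for $G:=\{b,2b,\dots,nb\}$. We may assume that $n\ge2$ and that the divergence is finite. Write
\[
\alpha:=\Rhat(\pi_Q,S)-1+b,
\qquad
\epsilon:=\frac{\KL+\ln\frac n\delta}{n-1},
\qquad
s^\star:=\sqrt{\frac{b\alpha}{2\epsilon}} .
\]
Then $0\le\alpha\le b$, and $\epsilon\ge1/n$ because $\ln n\ge(n-1)/n$. In this notation, the claim is that $R(\pi_Q)-\Rhat(\pi_Q,S)\le2(s^\star+b)\epsilon$.

For $s>0$ and $y,v\in[0,b]$,
\begin{equation}
y-v-(s+b)\ln\frac{s+y}{s+v}
=\int_y^v\frac{b-t}{s+t}\,dt
\le\int_y^b\frac{b-t}{s}\,dt
\le\frac{b(b-y)}{2s} .
\label{eq:integral}
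\end{equation}
(The integrands are nonnegative on $[0,b]$, so this also holds when $v<y$.) Take $y=Y_i^\tau(h)$ and $v=v(h)$, and average over $i$ and $h\sim Q$. By Equation~\eqref{eq:averages}, $y-v$ averages to $R(\pi_Q)-\Rhat(\pi_Q,S)$, and $b-y$ averages to $\alpha$. Since $Y_i^\tau\le Y_i$, the logarithm averages to at most $\frac1n\E_Q[\ln M_s]$, which is at most $\epsilon$ for $s\in G$. Thus, for all $s\in G$,
\begin{equation}
R(\pi_Q)-\Rhat(\pi_Q,S)\le(s+b)\epsilon+\frac{b\alpha}{2s}
=\Big(s+b+\frac{(s^\star)^2}{s}\Big)\epsilon .
\label{eq:linear}
\end{equation}

Finally, $0\le s^\star\le b\sqrt{n/2}<nb$, so some $s\in G$ lies in $(s^\star,s^\star+b]$. For this $s$, the right-hand side of Equation~\eqref{eq:linear} is at most $2(s^\star+b)\epsilon$.
\end{proof}

\begin{remark}
The argument also proves the theorem of McAllester that is quoted in \citep[Lemma 1]{london19}. Given a loss, $L(h,z)\in[0,1]$, and i.i.d.\ examples, $z_1,\dots,z_n$, take $b=1$, replace both $Y_i(h)$ and $Y_i^\tau(h)$ by $1-L(h,z_i)$, and let $v(h)$ be their mean.
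\end{remark}

\begin{remark}
Most of the grid is never used. For $n\ge2$, keep only its first $m:=\lceil\sqrt n\,\rceil$ points, and redefine $\epsilon:=(\KL+\ln\frac m\delta)/n$. Then $\epsilon\ge(\ln2)/n>1/(2n)$, so $s^\star<mb$ and the proof goes through. Hence, Equation~\eqref{eq:main} holds with $\ln\frac m\delta$ in place of $\ln\frac n\delta$, and $n$ in place of $n-1$. Since $m\le2\sqrt n$, this recovers the sharpened form stated by \citet[Proposition 4.1]{sakhi23}.
\end{remark}

In the proof of Theorem~\ref{th:main}, the high-probability event depends on $\tau$ only through the spacing of the grid. Unit spacing removes this dependence, at the price of one extra case.

\begin{theorem}
\label{th:all}
Fix $n\ge1$, $\delta\in(0,1)$ and a prior, $P$. With probability at least $1-\delta$ over $S$, Equation~\eqref{eq:main} holds for every posterior, $Q$, and every $\tau\in(0,1)$.
\end{theorem}
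\noindent
The proof is in Appendix~\ref{sec:proof_all}.

\citet[Theorem 2]{london19} obtain uniformity by a union bound over dyadic values of $\tau$. In effect, this replaces $1/\tau$ by $2/\tau$, and $\ln\frac n\delta$ by $\ln\frac{2n}{\delta\tau}$, throughout the last two terms of Equation~\eqref{eq:main}. Theorem~\ref{th:all} implies their result and shows that neither change is needed.

\section{Mixed Logit Models}
\label{sec:logit}

The remaining bounds in \citep{london19} use the main theorem only through its statement, so they inherit this uniformity. We spell out the case that motivates regularizing toward the logging policy.

Let $\phi(x,a)\in\mathbb{R}^d$ be features of Euclidean norm at most $B$, and let $\cH$ consist of the maps $h_{w,\gamma}(x):=\arg\max_a\{w\cdot\phi(x,a)+\gamma_a\}$, with ties broken in a fixed order. Under $Q_{\mu,\sigma}$, draw $w\sim\mathcal{N}(\mu,\sigma^2I)$ and, independently, standard Gumbel variables $\gamma_a$. The induced \emph{mixed logit} policy is the average over $w$ of the softmax policies, $\varsigma_w(a\mid x)\propto\exp(w\cdot\phi(x,a))$.

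\begin{corollary}
\label{cor:logit}
Fix $n\ge1$, $\delta\in(0,1)$, $\mu_0\in\mathbb{R}^d$ and $\sigma_0>0$. With probability at least $1-\delta$ over $S$, all $\mu\in\mathbb{R}^d$, $\sigma\in(0,\sigma_0]$ and $\tau\in(0,1)$ satisfy
\[
R(\pi_{Q_{\mu,\sigma}})\le\tilde R
+\sqrt{\frac{\big(\tilde R-1+\frac1\tau\big)\big(\Gamma+2\ln\frac n\delta\big)}{\tau(n-1)}}
+\frac{\Gamma+2\ln\frac n\delta}{\tau(n-1)} ,
\]
where
\[
\tilde R:=1-e^{-\sigma^2B^2/2}\big(1-\Rhat(\varsigma_\mu,S)\big)
\quad\text{and}\quad
\Gamma:=\frac{\|\mu-\mu_0\|^2}{\sigma_0^2}+d\ln\frac{\sigma_0^2}{\sigma^2} .
\]
\end{corollary}
\noindent
For fixed $\tau$, this is \citep[Theorem 3]{london19}. The deduction follows theirs, and is given in Appendix~\ref{sec:proof_logit}.

\section{Conclusion}
\label{sec:conclusion}

London and Sandler's risk bound follows, with its original constants, from a product with mean one, an integral and a rounding. Because truncation is applied only after the random event has been fixed, its level can be tuned on the training data for free. The shortcut is specific to the explicit, square-root form of the bound: we do not recover the tighter, implicit $\kl$ inequality that earlier proofs establish along the way.

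\appendix

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{th:all}}
\label{sec:proof_all}

Work on the event of Lemma~\ref{lem:product} for $G:=\{1,\dots,n\}$, which does not involve $\tau$. Take any $\tau$ and $Q$, with $n\ge2$ and finite divergence, and define $b$, $\alpha$, $\epsilon$ and $s^\star$ as before. The derivation of Equation~\eqref{eq:linear} applies to every $s$ in this grid.

If $s^\star<n$, then some $s\in G$ lies in $(s^\star,s^\star+1]$. Since $b>1$, it lies in $(s^\star,s^\star+b]$, and we finish as in Theorem~\ref{th:main}.

If $s^\star\ge n$, take $s=n$. Because $y\ge0$ and $v=v(h)\le1$, the first integral in Equation~\eqref{eq:integral} is at most
\[
\int_0^1\frac{b-t}{n+t}\,dt\le\frac bn\le b\epsilon .
\]
Averaging with this estimate in place of $b(b-y)/(2s)$ gives
\[
R(\pi_Q)-\Rhat(\pi_Q,S)\le(n+b)\epsilon+b\epsilon\le2(s^\star+b)\epsilon ,
\]
which is Equation~\eqref{eq:main}. \qed

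\subsection{Proof of Corollary~\ref{cor:logit}}
\label{sec:proof_logit}

Apply Theorem~\ref{th:all} with $P=Q_{\mu_0,\sigma_0}$ and $Q=Q_{\mu,\sigma}$. The right-hand side of Equation~\eqref{eq:main} increases with both the divergence and the empirical risk, so it suffices to bound these. The formula for the divergence between Gaussians gives $2\KL=\Gamma+d(\sigma^2/\sigma_0^2-1)\le\Gamma$.

Next, fix $x$ and $a$, and write $w=\mu+g$ with $g\sim\mathcal{N}(0,\sigma^2I)$. Then
\[
\frac{\varsigma_w(a\mid x)}{\varsigma_\mu(a\mid x)}=\frac{e^{g\cdot\phi(x,a)}}{Z},
\quad\text{where}\quad
Z:=\sum_{a'}\varsigma_\mu(a'\mid x)\,e^{g\cdot\phi(x,a')} .
\]
The Gaussian moment-generating function gives $\E[Z]\le e^{\sigma^2B^2/2}$. Using $\E[g]=0$ and Jensen's inequality twice,
\[
\ln\frac{\pi_Q(a\mid x)}{\varsigma_\mu(a\mid x)}
\ge-\E[\ln Z]\ge-\ln\E[Z]\ge-\frac{\sigma^2B^2}{2} .
\]
Since rewards are nonnegative, it follows that $\Rhat(\pi_Q,S)\le\tilde R$. \qed

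\end{document}
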